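# Sample-Based Risk Bounds from Latin Hypercube Designs: One Extra Sample Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based risk verification and percentile policy synthesis rest on one fact: $N$ independent samples miss a set of probability $\epsilon$ with probability $(1-\epsilon)^N$. In simulation the user chooses the samples, and a standard choice is a Latin hypercube design, whose points are dependent. We determine what this choice costs. For $N\ge100$ and $\epsilon\le1/50$, a Latin hypercube sample misses any measurable set of volume $\epsilon$ with probability at most $(1-\epsilon)^{N-1}$, in every dimension. The exponent $N$ is false, and the worst-case loss tends to half a sample for large $N$ and small $\epsilon$ with $N\epsilon$ an integer. Consequently, the sample-based bounds for $g$-entropic risk measures and the percentile guarantee for random search hold for these designs with at most one additional rollout. We also show that this is special to scalar scenario programs: with two decision variables, the scenario guarantee can fail with probability one.

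**Keywords:** Sampling Methods, Risk, Latin Hypercube Sampling, Scenario Optimization, Tolerance Limits, Permanents

## 1. Introduction

Akella, Dixit, Ahmadi, Burdick and Ames [1] bound a $g$-entropic risk measure of a system's loss using the worst of $N$ simulated rollouts. They also synthesize controllers by keeping the best of $N$ parameter vectors drawn from a box. Both procedures succeed with confidence $\gamma$ once
$$N\ge \frac{\log(1-\gamma)}{\log(1-\epsilon)}. \tag{1}$$
This is Wilks' tolerance formula [2], and it is the scalar case of the scenario theorem of Campi and Garatti [3]. It is independent of the dimension and needs no regularity of the system, but it does need independent samples.

Computer experiments are often run on a Latin hypercube design instead [4]. Such a design stratifies every input at once, and asymptotically removes the additive part of a function from the variance of its sample mean [5]. Owen [6] proved that this variance never exceeds that of $N-1$ independent samples. Through Cantelli's inequality, his bound certifies $\epsilon=0.02$ and $\gamma=0.95$ with 932 rollouts, whereas (1) asks for 149. Confidence intervals for quantiles are available asymptotically [7]. Gnewuch and Hebbinghaus [8] prove finite-sample product bounds for anchored boxes, and for their differences with a factor $e^d$ in dimension $d$. Doerr and Gnewuch [9] show that the latter factor must grow with $d$. The failure region of a closed-loop system has no such shape, and the difficulty of using Latin hypercubes in finite-sample certificates was noted again recently in [10].

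In two dimensions the probability of missing a set is a normalized permanent, so permanent inequalities are also relevant. We use the inequality of Bristiel and Caputo [11], which sharpens that of Carlen, Lieb and Loss [12]. On its own it loses about $N/\log N$ samples. Brégman's bound [13] loses about $\frac12\log N$ samples and concerns only $d=2$. Expansions of a doubly stochastic permanent around the constant matrix appear in McCullagh [14] and, with finite-sample bounds in the positive semidefinite case, in Han and Niles-Weed [15]. We use an expansion of this kind in arbitrary dimension.

**Motivating Questions:** In most of the scenario literature the samples are observed data. In [1] they are drawn by the user from a known set, so independence is a design decision. Do the certificates of [1] survive when the rollouts or the candidate controllers form a Latin hypercube? How many more samples are needed, and does that number grow with the dimension or the confidence? Does the general scenario theorem survive as well?

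**Our Contributions:** First, for $N\ge100$ and $\epsilon\le1/50$, we bound the probability that a Latin hypercube misses an arbitrary set of volume $\epsilon$ by $(1-\epsilon)^{N-1}$, and we identify the leading correction to $(1-\epsilon)^N$. This is an analogue of Owen's variance bound for tolerance limits. To our knowledge, no earlier bound for arbitrary sets lost only a bounded number of samples. Second, we deduce that for $\epsilon\le0.02$ and $\gamma\ge0.9$, adding one to (1) suffices for both verification and synthesis, and that the addition is sometimes necessary. Third, we construct convex scenario programs in two variables whose Latin hypercube solutions are almost always violated.

**Structure:**

*Section 2 - Preliminaries:* We fix notation and recall Latin hypercube sampling, $g$-entropic risk measures and a permanent inequality.

*Section 3 - Bounding Miss Probabilities:* We prove the main result, Theorem 3.

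*Section 4 - Risk-Aware Verification:* We derive risk bounds and their sample requirement.

*Section 5 - Decision Selection:* We derive the percentile guarantee and give the counterexample in two variables.

## 2. Preliminaries

**General Notation:** We write $[N]=\{1,\dots,N\}$, $\Omega=[N]^d$ and $c_N=N/(N-1)$, with $N\ge2$. Logarithms are natural. For a function $\varphi$ on $\Omega$ or $[0,1]^d$, the mean $\mathbb E\varphi$, the inner product and the $L^2$ norm $\|\varphi\|$ refer to the uniform distribution.

Every function on $\Omega$ has an orthogonal Hoeffding decomposition $\varphi=\sum_{J\subseteq[d]}\varphi_J$, in which $\varphi_J$ depends only on the coordinates in $J$ and has mean zero in each of them. We put
$$\varphi_{\ge2}=\sum_{|J|\ge2}\varphi_J=\varphi-\mathbb E\varphi-\sum_{j}\big(\mathbb E[\varphi\mid x_j]-\mathbb E\varphi\big).$$
We call $\varphi$ *balanced* if $\mathbb E[\varphi\mid x_j]=\mathbb E\varphi$ for every $j$.

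Suppose that $x,x'\in\Omega$ are random and that the pairs $(x_j,x_j')$ are independent. Let each be a uniform pair of equal values with probability $\theta$, and a uniform pair of distinct values otherwise. Then
$$\mathbb E[\varphi(x)\varphi(x')]=\sum_J\rho^{|J|}\|\varphi_J\|^2,\qquad \rho=\theta-\frac{1-\theta}{N-1}, \tag{2}$$
because the transition from $x_j$ to $x_j'$ fixes constants and multiplies mean-zero functions by $\rho$.

**Latin Hypercube Sampling:** The following design is due to McKay, Beckman and Conover [4].

**Definition 1.** Let $\pi_1,\dots,\pi_d$ be uniform permutations of $[N]$ and let $U_{ij}$ be uniform on $[0,1]$, all independent. The *Latin hypercube sample* $X_1,\dots,X_N\in[0,1]^d$ has coordinates $X_{ij}=(\pi_j(i)-U_{ij})/N$.

**Definition 2.** For bounded measurable $f$, let $\mathcal M(f)=\mathbb E\prod_{i=1}^N f(X_i)$. The *worst-case miss probability* is
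$$W_N(\epsilon)=\sup\big\{\mathcal M(f)\ \big|\ d\ge1,\ f:[0,1]^d\to[0,1],\ \mathbb Ef\le1-\epsilon\big\}.$$

If $f$ is the indicator of the complement of a set, then $\mathcal M(f)$ is the probability that the sample misses that set. Fractional values of $f$ will account for process noise.

Given the permutations, the points are independent and uniform in their cells. Averaging $f$ over each cell therefore changes neither $\mathbb Ef$ nor $\mathcal M(f)$. In Section 3 we accordingly treat functions as defined on $\Omega$, with $X_i=(\pi_1(i),\dots,\pi_d(i))$. Each level of each coordinate is used exactly once, so
$$\mathcal M(fe^u)=\mathcal M(f)\quad\text{whenever } u(x)=\sum_j u_j(x_j)\text{ with }\mathbb Eu_j=0\text{ for all }j. \tag{3}$$

**Risk Measures:** Let $g$ be a closed convex function with $g(1)=0$ and $g=+\infty$ on $(-\infty,0)$. Its conjugate $g^*$ is nondecreasing, and as in [1] we assume that it is finite. For $\beta\ge0$, the $g$-entropic risk $\mathrm{ER}_{g,\beta}(Y)$ is the supremum of $\mathbb E_Q[Y]$ over probability measures $Q\ll P$ with $\mathbb E_P[g(dQ/dP)]\le\beta$. Conditional-Value-at-Risk and Entropic-Value-at-Risk are examples. We also write $\mathrm{VaR}_\epsilon(Y)=\inf\{\zeta\mid \mathbb P[Y\le\zeta]\ge1-\epsilon\}$.

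**Theorem 1** (Adapted from Theorem 5.1 in [16]). *For bounded $Y$,*
$$\mathrm{ER}_{g,\beta}(Y)=\inf_{t>0,\ \mu\in\mathbb R}\mathbb E[L(Y,\mu,t)],\qquad L(y,\mu,t)=t\Big(\mu+g^*\Big(\frac yt-\mu+\beta\Big)\Big).$$

**A Permanent Inequality:** We state the inequality of Bristiel and Caputo with normalized averages.

**Theorem 2** (Adapted from Corollary 1.14 in [11]). *Let $p=N\log N/\log N!$. For a uniform permutation $\pi$ of $[N]$ and functions $f_1,\dots,f_N:[N]\to[0,\infty)$,*
$$\mathbb E\prod_i f_i(\pi(i))\le\prod_i(\mathbb Ef_i^p)^{1/p}.$$

## 3. A Balancing Approach to Bounding Miss Probabilities

Both of our applications reduce to the following problem.

**Problem 1.** Compare $W_N(\epsilon)$ with the value $(1-\epsilon)^N$ for independent samples.

We first record a coarse bound that follows directly from Theorem 2. We then prove a much finer bound for balanced functions. Finally, we use (3) to balance an arbitrary function. Balancing can increase the variance, but it also lowers the mean, and we show that the second effect outweighs the first.

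### 3.1. A Coarse Upper Bound

**Corollary 1.** *For $f:\Omega\to[0,\infty)$ and $p$ as in Theorem 2, $\mathcal M(f)\le(\mathbb Ef^p)^{N/p}$. Hence, for all $\epsilon\in(0,1)$,*
$$W_N(\epsilon)\le(1-\epsilon)^{\log N!/\log N},$$
*with equality at $\epsilon=1-1/N$.*

*Proof.* We show $\mathbb E\prod_i f_i(X_i)\le\prod_i(\mathbb Ef_i^p)^{1/p}$ by induction on $d$. Condition on $\pi_1,\dots,\pi_{d-1}$ and apply Theorem 2 to $\pi_d$. This replaces $f_i$ by $\mathbb E[f_i^p\mid x_1,\dots,x_{d-1}]^{1/p}$, to which the induction hypothesis applies. For $0\le f\le1$ we have $f^p\le f$, which gives the bound on $W_N$. The indicator of $\{x_1=x_2\}$ has mean $1/N$ and $\mathcal M=1/N!$, which gives equality. ∎

### 3.2. Upper Bounds for Balanced Functions

The next lemma is a product version of a Brascamp–Lieb inequality on the symmetric group [12, 17]. We include its heat-flow proof, which follows those papers.

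**Lemma 1.** *Let $I_1,\dots,I_k\subseteq[N]$ be disjoint. Let $H_i$ be a real function of $\pi=(\pi_1,\dots,\pi_d)$ that depends only on the restrictions of the $\pi_j$ to $I_i$. Then $\mathbb E\prod_i|H_i|\le\prod_i(\mathbb EH_i^2)^{1/2}$.*

*Proof.* Let $\tau$ range over the elements of $S_N^d$ that are a transposition in one coordinate and the identity in the others. Put $\Delta a(\pi)=\sum_\tau(a(\pi\tau)-a(\pi))$. The set of such $\tau$ is closed under conjugation, so $\pi\tau$ may be replaced by $\tau\pi$ in this sum. Hence $\Delta$ preserves the class of functions that depend only on the restrictions to $I_i$.

For $\eta>0$ let $a_i=e^{t\Delta}(H_i^2+\eta)>0$ and $A=\prod_i\sqrt{a_i}$. For a given $\tau$, at most two of the ratios $r_i=a_i(\pi\tau)/a_i(\pi)$ differ from one. The inequality of arithmetic and geometric means thus gives $\frac12\sum_i(r_i-1)\ge\prod_i\sqrt{r_i}-1$. Therefore
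$$\frac{d}{dt}\mathbb EA=\sum_\tau\mathbb E\Big[A(\pi)\cdot\frac12\sum_i(r_i-1)\Big]\ge\sum_\tau\mathbb E[A(\pi\tau)-A(\pi)]=0 .$$
As $t\to\infty$, $a_i$ tends to $\mathbb EH_i^2+\eta$. Compare $t=0$ with this limit, and let $\eta\to0$. ∎

We apply Lemma 1 after averaging each of $k$ sample points over its own block of about $N/k$ levels per coordinate. For a balanced function, this averaging gains a factor of about $k/N$ per point.

**Lemma 2.** *Let $N\ge100$, and let $h:\Omega\to\mathbb R$ be balanced with mean zero. For $2\le k\le N$,*
$$\binom Nk\Big|\mathbb E\prod_{i=1}^kh(X_i)\Big|\le c_N\frac{(k-1)^k}{k!}\|h\|^k .$$

*Proof.* Note that $h=h_{\ge2}$. For $k=2$, equation (2) with $\theta=0$ gives $|\mathbb E[h(X_1)h(X_2)]|\le\|h\|^2/(N-1)^2$, which is the claim.

Let $k\ge3$ and write $N=ks+r$ with $0\le r<k$. Partition $[N]$ into blocks $I_1,\dots,I_k$ with $i\in I_i$, whose sizes $s_i$ equal $s+1$ for $r$ blocks and $s$ for the others. Let $H_i$ be the average of $h$ over the box $B_i=\prod_j\pi_j(I_i)$. Given all the boxes, $X_1,\dots,X_k$ are independent and $X_i$ is uniform on $B_i$. Hence $\mathbb E\prod_{i\le k}h(X_i)=\mathbb E\prod_iH_i$.

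Two conditionally independent uniform points of $B_i$ satisfy (2) with $\theta=1/s_i$. So
$$\mathbb EH_i^2\le\rho_i^2\|h\|^2,\qquad \rho_i=\frac{N-s_i}{(N-1)s_i}\in[0,1].$$
By Lemma 1, it remains to bound $\binom Nk\prod_i\rho_i$. Since $\prod_i(N-s_i)\le(N(k-1)/k)^k$,
$$\binom Nk\prod_i\rho_i\le c_N\frac{(k-1)^k}{k!}\cdot\prod_{j=1}^{k-2}\Big(1-\frac j{N-1}\Big)\prod_{i=1}^k\frac N{ks_i}.$$
We use $\log z\le z-1$ and $N-1<k(s+1)$. The logarithms of the last two products then sum to at most
$$-\frac{(k-1)(k-2)}{2k(s+1)}+\frac{r(k-r)}{ks(s+1)} .$$
This is nonpositive because $2r(k-r)\le k^2/2\le s(k-1)(k-2)$. The last inequality holds for $k\ge6$ since $s\ge1$, and for $k=3,4,5$ since $s\ge20$. ∎

Expanding $\prod_i(1+h(X_i))$ and using exchangeability, we obtain for $N\ge100$ and every balanced mean-zero $h$ with $\|h\|<1/e$ that
$$\mathcal M(1+h)\le1+c_N\Phi(\|h\|),\qquad \Phi(b)=\sum_{k\ge2}\frac{(k-1)^k}{k!}b^k. \tag{4}$$
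By Lagrange inversion, $\Phi(Te^{-T})=e^{-T}/(1-T)-1$ for $0\le T<1$. Substituting $T=0.168$, $0.17$ and $0.408$ gives
$$0.016\le\Phi(1/7)\le0.0165,\qquad \Phi(0.271)\le0.1233. \tag{5}$$
The ratio $(\Phi(b)-b^2/2)/b^3$ is increasing, so (5) also gives
$$\Phi(b)\le\tfrac12b^2+2.2\,b^3\qquad\text{for }0\le b\le1/7. \tag{6}$$

### 3.3. Balancing an Arbitrary Function

Identity (3) suggests balancing $f$ by Sinkhorn scaling [18], as is done for permanents in [19]. Exact scaling can make the second moment arbitrarily large, for example when $f$ nearly vanishes on one level of a coordinate. We therefore cap the scaling and repair the remaining imbalance by adding a nonnegative function. The following assumption fixes the construction.

**Assumption 1.** The function $f:\Omega\to(0,1]$ has mean $e^{-\ell}$, with $\ell\le\ell_0=\log(50/49)$. For a cap $\lambda\in[0,5/4]$, the function $u$ minimizes $\mathbb E[fe^u]$ over
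$$\mathcal U_\lambda=\Big\{u=\sum_ju_j(x_j)\ \Big|\ \mathbb Eu_j=0\text{ and } u_j\le\lambda\text{ for all }j\Big\}.$$
The *gain* $\Gamma$ and the *scaled density* $q$ are defined by
$$\mathbb E[fe^u]=e^{-\ell-\Gamma},\qquad q=fe^{u+\ell+\Gamma}.$$

The set $\mathcal U_\lambda=\lambda\,\mathcal U_1$ is compact and convex, and the objective is strictly convex. So $u$ is unique and depends continuously on $\lambda$. The gain is nonnegative and nondecreasing in $\lambda$. By construction,
$$\mathbb Eq=1,\qquad \mathbb E[qe^{-u}]=e^\Gamma. \tag{7}$$
The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They give functions $m_j\ge0$ on $[N]$, supported on $\{u_j=\lambda\}$, such that
$$\mathbb E[q\mid x_j]=1+\mathbb Em_j-m_j(x_j). \tag{8}$$

**Lemma 3.** *Let Assumption 1 hold with $\lambda=5/4$. There is a balanced mean-zero $h$ with $\|h\|^2\le\mathbb Eq^2-1$ and*
$$\mathcal M(f)\le e^{-N\ell-N\Gamma/5}\,\mathcal M(1+h).$$

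*Proof.* Let $\nu=\sum_j\mathbb Em_j$. By (7), Jensen's inequality and (8),
$$\Gamma\ge-\mathbb E[qu]=\sum_j\mathbb E[m_ju_j]=\tfrac54\nu .$$
Put $h=q_{\ge2}/(1+\nu)$, which is balanced and satisfies the norm bound. By (8),
$$(1+\nu)(1+h)=q+\sum_jm_j\ge q\ge0 .$$
With (3), this gives
$$\mathcal M(f)=e^{-N(\ell+\Gamma)}\mathcal M(q)\le e^{-N(\ell+\Gamma)}(1+\nu)^N\mathcal M(1+h).$$
Finally, $1+\nu\le e^{4\Gamma/5}$. ∎

The next lemma shows that the increase in the second moment is at most proportional to the gain, uniformly in $N$ and $d$.

**Lemma 4.** *Let Assumption 1 hold with $\lambda=5/4$. If $\Gamma\le0.00561$, then $\mathbb Eq^2\le e^{\ell+9\Gamma}$.*

*Proof.* We let the cap vary over $[0,5/4]$. The bound $\Gamma\le0.00561$ then holds throughout. Define
$$\psi(z)=e^{-z}-1+z,\qquad \sigma=\sum_j\mathbb E\psi(u_j),\qquad b=\|q_{\ge2}\|.$$
Suppose that, at some value of the cap,
$$b\le0.275\quad\text{and}\quad\sigma\le0.01. \tag{9}$$
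We show that the conclusion holds at this cap and that both inequalities in (9) are strict.

*Step 1: scalar inequalities.* The functions $(e^z-1-z)/z^2$ and $(e^z-1)/z$ are positive and increasing, while $\psi(z)/z^2$ is positive and decreasing. Evaluating at $z=5/4$ gives
$$e^z-1-z\le2.32\,\psi(z),\qquad(e^z-1)^2\le11.6\,\psi(z)\qquad\text{for } z\le5/4. \tag{10}$$
The derivative of $(e^{-z}-1)^2$ is $2e^{-z}\psi'(z)$, and $\psi'(z)$ has the sign of $z$. Integrating from zero gives
$$(e^{-z}-1)^2\le2.11\,\psi(z)\qquad\text{for } z\ge-0.05. \tag{11}$$

*Step 2: the size of the scaling.* The $u_j$ are independent and have mean zero. Hence $\mathbb Ee^{\pm u_j}\ge1$ and, by (10),
$$\mathbb Ee^{u}\le e^{2.32\sigma},\qquad \mathbb Ee^{-u}=\prod_j\big(1+\mathbb E\psi(u_j)\big)\ge1+\sigma. \tag{12}$$
Wherever $u_j<\lambda$ we have $m_j=0$. There, (8) and $f\le1$ give
$$1\le\mathbb E[q\mid x_j]\le e^{u_j+\ell+\Gamma+2.32\sigma}.$$
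Since $\ell+\Gamma+2.32\sigma<0.05$, we have $u_j\ge-0.05$ everywhere. So (11) applies to each $u_j$.

*Step 3: exponential moments under $q$.* Put
$$w_j^\pm=\frac{e^{\pm u_j}}{\mathbb Ee^{\pm u_j}}-1,\qquad \Pi^\pm=\prod_j(1+w_j^\pm)=\frac{e^{\pm u}}{\mathbb Ee^{\pm u}},\qquad V_\pm=\sum_j\|w_j^\pm\|^2 .$$
We have $\|w_j^\pm\|^2\le\mathbb E(e^{\pm u_j}-1)^2$, so $V_+\le11.6\sigma$ and $V_-\le2.11\sigma$. By orthogonality,
$$\|\Pi^\pm_{\ge2}\|^2=\prod_j\big(1+\|w_j^\pm\|^2\big)-1-V_\pm\le e^{V_\pm}-1-V_\pm\le\frac{V_\pm^2}{2(1-V_\pm/3)} .$$
As $\sigma\le0.01$, this gives $\|\Pi^+_{\ge2}\|\le8.4\sigma$ and $\|\Pi^-_{\ge2}\|\le1.5\sigma$. By (8),
$$\mathbb E[q\Pi^\pm]=1-\sum_j\mathbb E[m_jw_j^\pm]+\langle q_{\ge2},\Pi^\pm_{\ge2}\rangle .$$
On the support of $m_j$ the function $u_j$ takes its maximum, so $w_j^+\ge0\ge w_j^-$ there. The Cauchy–Schwarz inequality and $b\le0.275$ now give
$$\mathbb E[q\Pi^+]\le1+2.31\sigma,\qquad \mathbb E[q\Pi^-]\ge1-0.4125\sigma. \tag{13}$$

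*Step 4: comparison with the gain.* By (7), (12) and (13),
$$1+1.003\,\Gamma\ge e^\Gamma\ge(1+\sigma)(1-0.4125\sigma)\ge1+0.5833\,\sigma .$$
Thus $\sigma\le1.72\,\Gamma<0.0097$. Next, $q\le e^{u+\ell+\Gamma}$, so (12) and (13) give
$$\mathbb Eq^2\le e^{\ell+\Gamma}\,\mathbb E[qe^u]\le e^{\ell+\Gamma+4.63\sigma}\le e^{\ell+9\Gamma}.$$
Let $y_0=\ell_0+0.0505$. Then
$$\ell+9\Gamma\le y_0,\qquad e^{y_0}-1<0.0733<0.271^2. \tag{14}$$
Since $b^2\le\mathbb Eq^2-1$, it follows that $b<0.271$.

*Step 5: continuity.* The set of caps at which (9) holds is closed. By Step 4 it is also open in $[0,5/4]$. It contains $\lambda=0$, where $\sigma=0$ and $b^2\le e^\ell-1\le1/49$. It is therefore the whole interval, and Step 4 applies at $\lambda=5/4$. ∎

### 3.4. One Extra Sample

**Theorem 3.** *Let $N\ge100$, $0<\epsilon\le1/50$ and $v=\epsilon/(1-\epsilon)$. Then*
$$W_N(\epsilon)\le(1-\epsilon)^N\Big[1+c_N\Big(\frac12+2.2\sqrt v\Big)v\Big]\le(1-\epsilon)^{N-1}. \tag{15}$$
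*If $N\epsilon$ is an integer, then a set in dimension two shows that*
$$W_N(\epsilon)\ge(1-\epsilon)^N\Big[1+c_N\Big(\frac12-2.2\sqrt v\Big)v\Big]>(1-\epsilon)^N. \tag{16}$$

*Proof.* Let $f:\Omega\to[0,1]$ have mean at most $1-\epsilon=e^{-\ell}$. Increasing $f$ can only increase $\mathcal M(f)$, so we may assume that the mean equals $1-\epsilon$. Mixing $f$ with the constant $1-\epsilon$ and passing to a limit, we may also assume $f>0$. Apply the construction of Assumption 1 with $\lambda=5/4$.

First suppose that $\Gamma>0.00561$. Since $\log N!\ge N(\log N-1)$, the exponent $p$ of Theorem 2 satisfies
$$(p-1)\ell\le\frac{\ell_0}{\log100-1}<0.00561<\Gamma .$$
By (3), Corollary 1 and $f^p\le f$,
$$\mathcal M(f)=\mathcal M(fe^{u/p})\le\big(\mathbb E[fe^u]\big)^{N/p}=e^{-N(\ell+\Gamma)/p}\le(1-\epsilon)^N .$$

Now suppose that $\Gamma\le0.00561$. The function $\phi(y)=\Phi(\sqrt{e^y-1})$ is increasing and convex on $[0,y_0]$, being a positive combination of the functions $(e^y-1)^{k/2}$ with $k\ge2$. Chord slopes of a convex function increase with both endpoints. So (5) and (14) give
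$$\phi(\ell+9\Gamma)-\phi(\ell)\le9\Gamma\,\frac{\phi(y_0)-\phi(\ell_0)}{y_0-\ell_0}\le9\Gamma\,\frac{0.1233-0.016}{0.0505}\le19.2\,\Gamma .$$
Combining Lemmas 3 and 4 with (4), and using $c_N\le100/99$, we obtain
$$\mathcal M(f)\le e^{-N\ell-N\Gamma/5}\big(1+c_N\phi(\ell)+20\Gamma\big)\le e^{-N\ell}\big(1+c_N\phi(\ell)\big)e^{(20-N/5)\Gamma}.$$
The last factor is at most one, and $\phi(\ell)=\Phi(\sqrt v)$ with $\sqrt v\le1/7$. Thus (6) gives the first inequality in (15). The second follows from $\frac{100}{99}(\frac12+\frac{2.2}7)<1$ and $1+v=(1-\epsilon)^{-1}$.

For (16), take $d=2$. Let $f$ vanish when $x_1-x_2$ is congruent modulo $N$ to one of $1,\dots,N\epsilon$, and let $f=1$ otherwise. Then $h=f/(1-\epsilon)-1$ satisfies $h=h_{\{1,2\}}$ and $\|h\|^2=v$. By (2), the term $k=2$ in the expansion of $\mathcal M(1+h)$ equals $c_Nv/2$. By Lemma 2 and (6), the terms with $k\ge3$ have total absolute value at most $2.2c_Nv^{3/2}$. Finally, $2.2\sqrt v<1/2$. ∎

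Theorem 3 says that in this range a Latin hypercube loses less than one sample, whatever the dimension and the set. When $N\epsilon$ is an integer, its two bounds give
$$W_N(\epsilon)=(1-\epsilon)^{N-\frac12+O(\sqrt\epsilon+1/N)}.$$

**Remark 1.** Some restriction on $\epsilon$ is necessary. For even $N$ and $d=2$, let $f$ be the indicator of two diagonal blocks of side $N/2$. This gives $W_N(1/2)\ge\binom N{N/2}^{-1}\sim2^{-N}\sqrt{\pi N/2}$, so the loss at $\epsilon=1/2$ is unbounded.

**Remark 2.** For $d=2$, $N!\,\mathcal M(f)$ is the permanent of the matrix $f$. In the range of Theorem 3, every $N\times N$ matrix with entries in $[0,1]$ and average entry $1-\epsilon$ therefore has permanent at most $N!\,(1-\epsilon)^{N-1}$. No condition on its row or column sums is needed.

## 4. Risk-Aware Verification

### 4.1. Notation and Problem Setting

We write the loss of a rollout, such as its negated robustness, as a bounded measurable function $Y=C(X,\xi)$. The point $X$ is uniform on $[0,1]^d$ and encodes the initial condition and task parameters. Since $C$ is arbitrary, it may include a map from the cube to a constrained or non-uniform input space. The variable $\xi$ is independent process noise whose law is unknown. As in [1], a bound $Y\le\bar y$ is known.

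We run the system on a Latin hypercube sample, with independent noise in each rollout. We record $Y_i=C(X_i,\xi_i)$ and $\zeta_N^*=\max_iY_i$.

**Problem 2.** Find a sample requirement under which the risk bounds of [1], computed from these rollouts, hold with confidence $\gamma$.

### 4.2. Upper Bounds from Latin Hypercube Rollouts

**Corollary 2.** *Let $\epsilon\in(0,1)$. With probability at least $1-W_N(\epsilon)$, we have $\zeta_N^*\ge\mathrm{VaR}_\epsilon(Y)$ and, simultaneously for all $g$ and $\beta$ as in Section 2,*
$$\mathrm{ER}_{g,\beta}(Y)\le\inf_{t>0,\ \mu\in\mathbb R}\ (1-\epsilon)L(\zeta_N^*,\mu,t)+\epsilon L(\bar y,\mu,t). \tag{17}$$
*If $\epsilon\le1/50$ and $\gamma\in[0.9,1)$, this probability is at least $\gamma$ whenever*
$$N\ge1+\frac{\log(1-\gamma)}{\log(1-\epsilon)}. \tag{18}$$

*Proof.* Let $f(x)=\mathbb P[C(x,\xi)<\mathrm{VaR}_\epsilon(Y)]$. Then $\mathbb Ef\le1-\epsilon$, and conditioning on the design gives
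$$\mathbb P[\zeta_N^*<\mathrm{VaR}_\epsilon(Y)]=\mathcal M(f)\le W_N(\epsilon).$$
For every number $\zeta\in[\mathrm{VaR}_\epsilon(Y),\bar y]$ we have $\mathbb P[Y>\zeta]\le\epsilon$. As $L$ is nondecreasing in $y$,
$$\mathbb E[L(Y,\mu,t)]\le(1-\epsilon)L(\zeta,\mu,t)+\epsilon L(\bar y,\mu,t)$$
for all $g,\beta,\mu,t$. Taking $\zeta=\zeta_N^*$ and applying Theorem 1 proves (17). For the stated $\epsilon$ and $\gamma$, condition (18) forces $N>100$. Theorem 3 then gives $W_N(\epsilon)\le(1-\epsilon)^{N-1}\le1-\gamma$. ∎

**Remark 3.** The largest losses may also be discarded. Let $Z$ count the rollouts with $Y_i\ge\mathrm{VaR}_\epsilon(Y)$, and let $z\in[0,1)$. In the range of Theorem 3, applying it to $z+(1-z)f$ gives $\mathbb Ez^Z\le(1-\epsilon+\epsilon z)^{N-1}$. So $Z$ satisfies the lower-tail Chernoff bounds of a binomial variable with $N-1$ trials and success probability $\epsilon$.

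### 4.3. Examples

The three-robot verification in [1] uses $\epsilon=0.02$, $\gamma=0.95$ and 149 independent rollouts. By Corollary 2, 150 Latin hypercube rollouts give the same guarantee. Corollary 1 alone would ask for 183.

The additional sample in (18) cannot be dropped in general. Take $\epsilon=0.02$ and $\gamma=1-0.98^{150}\approx0.952$, so that $N=150$ satisfies (1). Let $A$ be the set where the function in the proof of (16) vanishes, and let $Y=\mathbf 1_A(X)+\xi$ with $\xi$ uniform on $[0,1]$. Then $\mathrm{VaR}_\epsilon(Y)=1$. By (16), 150 Latin hypercube rollouts all fall below this value with probability greater than $1-\gamma$.

## 5. Decision Selection

### 5.1. Latin Hypercube Search for Top-Percentile Decisions

Let the decision space be a box $D$, identified with $[0,1]^d$, and let $R:D\to\mathbb R$ be a measurable reward. Following [1], a decision $x$ is in the $100(1-\epsilon)$-th percentile if $\{x'\in D\mid R(x')>R(x)\}$ has volume fraction at most $\epsilon$.

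**Corollary 3.** *With probability at least $1-W_N(\epsilon)$, the best point of a Latin hypercube sample is in the $100(1-\epsilon)$-th percentile. For $\epsilon\le1/50$ and $\gamma\in[0.9,1)$, this probability is at least $\gamma$ under (18).*

*Proof.* A decision $x$ is in this percentile exactly when $R(x)\ge\mathrm{VaR}_\epsilon(R(X))$. The set of decisions with a smaller reward has volume fraction at most $1-\epsilon$. Apply Definition 2 to its indicator, and then apply Theorem 3. ∎

Rewards may also be evaluated with independent noise, as the sampled risk bound of a controller is. Corollary 2 then gives the same guarantee for the percentile of the noisy score.

### 5.2. Programs with Two Decision Variables

Both procedures above solve a scenario program in one variable. Consider instead minimizing a linear function of $z\in\mathbb R^2$ subject to sampled convex constraints $z\in\mathbb Z_{X_i}$. The violation probability of $z$ is $V(z)=\mathbb P[z\notin\mathbb Z_X]$, for a fresh uniform $X$. For independent samples and unique solutions $z_N^*$, the scenario theorem [3] gives
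$$\mathbb P[V(z_N^*)>\epsilon]\le(1-\epsilon)^N+N\epsilon(1-\epsilon)^{N-1}.$$
No dimension-free version of this holds for Latin hypercubes.

**Proposition 1.** *For every $N\ge2$ and $d\ge1$, there is a convex scenario program in two variables, uniquely solvable for every nonempty finite sample, whose solution on a Latin hypercube sample almost surely satisfies*
$$V(z_N^*)\ge1-N^{-d}-(1-1/N)^d .$$

*Proof.* Identify each point of the cube with its cell $x\in\Omega$. Choose an injection $\kappa:\Omega\to(0,1)$ and put $P(x)=(\kappa(x),\kappa(x)^2)$. We minimize $z_1$, with constraint sets
$$\mathbb Z_x=\mathrm{conv}\Big(\{(1,1),P(x)\}\cup\{P(x')\mid\kappa(x')>\kappa(x),\ x_j'\ne x_j\text{ for all }j\}\Big).$$
Each $\mathbb Z_x$ contains $(1,1)$, and is either a non-vertical segment or a polygon with no vertical edge. Every finite intersection therefore has a unique leftmost point.

Let $x^*$ be the sampled cell with the largest value of $\kappa$. Distinct cells of a Latin hypercube differ in every coordinate, so $P(x^*)$ satisfies all the sampled constraints. It is the leftmost point of $\mathbb Z_{x^*}$, and hence $z_N^*=P(x^*)$.

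By strict convexity of the parabola, $P(x^*)\in\mathbb Z_x$ only if $x=x^*$ or $x$ differs from $x^*$ in every coordinate. A fresh uniform cell has this property with probability $N^{-d}+(1-1/N)^d$. ∎

For any fixed $N$, this violation probability tends to one as $d$ grows.

### 5.3. Examples

The controller synthesis in [1] draws 459 independent parameter vectors from a four-dimensional box, with $\epsilon=0.01$ and $\gamma=0.99$. For $\epsilon=0.01$ and $N\ge100$, the bracket in (15) is below $1.0074$. Since
$$0.99^{459}\cdot1.0074<0.01,$$
a Latin hypercube with the same 459 points already gives this guarantee. Likewise $0.99^{299}\cdot1.0074<0.05$, so 299 points suffice for $\gamma=0.95$. The table compares sufficient sample sizes.

| $\epsilon$ | $\gamma$ | Independent, by (1) | Latin hypercube, by Corollary 1 | Latin hypercube, by Theorem 3 |
|---|---|---|---|---|
| 0.02 | 0.95 | 149 | 183 | 150 |
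| 0.01 | 0.95 | 299 | 359 | 299 |
| 0.01 | 0.99 | 459 | 544 | 459 |

## 6. Conclusion

For $\epsilon\le0.02$ and $\gamma\ge0.9$, the risk bounds and percentile guarantees of [1] hold for Latin hypercube designs at a cost of at most one sample, in any dimension. The extra sample is sometimes needed, and the conclusion does not extend to convex scenario programs with two variables.

The thresholds $N\ge100$ and $\epsilon\le1/50$ come from the constants in Lemmas 2 and 4, and we do not expect them to be optimal. In particular, Theorem 3 does not cover the common choice $\epsilon=0.05$, $\gamma=0.95$. There Corollary 1 gives 76 points, against 59 independent ones. Remark 1 shows that the loss is unbounded at $\epsilon=1/2$, and it remains open whether it is bounded for every fixed $\epsilon<1/2$.
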